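# A Short Proof of the Augmentation Bound for Hierarchically Robust Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Features learned on one data set are often deployed on another, which motivates training against a worst-case loss. The main theorem of Qian, Hu and Li bounds the Wasserstein-penalized worst-case loss of an example by the loss of one augmented example, plus weight decay, minus an explicit gain. The original proof maximizes a quadratic model of the loss built at the augmented example. In this work, we show that no such model is needed. The gap between the worst-case loss and the augmented loss has an elementary upper bound and a trivial lower bound, and a weighted difference of the two is the theorem, with its exact constants. The only analytic tool is the mean value theorem. The argument is valid in every norm, and a one-line change enlarges the gain by a factor of $4/3$.

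## 1. Introduction

A representation is useful only if it tolerates changes in the data. One way to model such changes is to let an adversary move each training example at a quadratic cost [10]. The resulting robust loss contains a maximization for every example, so upper bounds that are cheap to evaluate are of practical interest.

Qian, Hu and Li [9] base their hierarchically robust learning method on such bounds. Their Theorem 1 uses the original example and weight decay. Their Theorem 2 is the central result, from which their training objective is derived. It uses an augmented example and subtracts a non-negative gain. Their Theorem 3 concerns the convergence of the weights that the method assigns to concepts, i.e., groups of classes. We keep this numbering.

The proof of Theorem 2 in [9] is a chain of eight estimates and identities. It expands the loss at the augmented example, re-centers the expansion at the original example, maximizes the resulting quadratic, expands a squared norm, and then transfers a gradient between the two points to control the cross terms.

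In this work, we avoid that computation. The assumption that produces the weight decay term already makes the loss Lipschitz in the input, which gives Theorem 1 at once. Since the augmentation increases the loss, we obtain an upper bound on the gap between the robust loss and the augmented loss. The same gap has a lower bound, because the augmented example is one of the adversary's options. Combining these two scalar inequalities gives Theorem 2. For completeness we also prove Theorem 3. That proof uses the same standard method as [9], and only the algebra is shortened.

Section 2 discusses earlier work and Section 3 states the results. Section 4 examines the assumptions, and Section 5 concludes. The theorems are proved in the appendix, without using any result of [9].

## 2. Related Work

**Robust Optimization:** Sinha et al. [10] observe that the penalized inner problem is strongly concave once the penalty exceeds the smoothness constant. The proof in [9] rests on this observation, and it is the only earlier proof of Theorem 2 that we know. Volpi et al. [11] bound the robust softmax loss from both sides in terms of the loss of the original example. Bounds on the Wasserstein worst-case loss through a Lipschitz constant are well known [4, 7]. Our proof of Theorem 1 is the classical estimate of the distance between a Lipschitz function and its Moreau envelope (see [2, Ch. 10] for the convex case), and we claim no novelty for it.

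**Gradient Steps:** Augmenting an example along its gradient comes from adversarial training [5], and the progress made by a short gradient step is a textbook estimate [8]. The analysis behind Theorem 3 is that of online gradient descent for strongly convex functions [1, 6]. What is new here is the way these elementary estimates are combined to give Theorem 2, with no use of strong concavity.

## 3. Hierarchical Robustness

### 3.1. Problem Formulation

Let $\mathbf X\subseteq\mathbb R^d$ be the data space, and let $\ell(v,y;\theta)$ be a loss that is differentiable in the input $v\in\mathbb R^d$. Norms are Euclidean (Frobenius) unless stated otherwise. Fix an example $x\in\mathbf X$, its label $y$ and a parameter $\theta$, and write $f(v)=\ell(v,y;\theta)$. For a penalty $\lambda_w>0$, the robust loss is

$$R_{\mathbf X}=\sup_{v\in\mathbf X}\Big\{f(v)-\frac{\lambda_w}{2}\|v-x\|^2\Big\}.$$

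Let $R$ be the same supremum over all of $\mathbb R^d$. Since $R_{\mathbf X}\le R$, it suffices to bound $R$.

We work under the conditions used in [9], for all inputs $v,v'$ and parameters $\theta,\theta'$.

**(A1)** $\|\nabla_v\ell(v,y;\theta)-\nabla_v\ell(v,y;\theta')\|\le L_\theta\|\theta-\theta'\|$ and $\nabla_v\ell(v,y;0)=0$.

**(A2)** $\|\nabla f(v)-\nabla f(v')\|\le L_x\|v-v'\|$, where $L_x>0$.

Two parts of these conditions appear in the proofs of [9] rather than in the printed statements. The first is the vanishing gradient at $\theta=0$, which holds when the network with zero weights ignores its input. It is invoked in Appendix A of [9]. The second is the Lipschitz form of smoothness. Definition 1 of [9] records only a one-sided quadratic bound, but the last inequality in Appendix B of [9] uses (A2). Section 4 shows that Theorem 2 is false if either part is dropped.

### 3.2. Wasserstein Ambiguity Set

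For $\lambda_w>L_x$, let $\gamma=L_\theta^2/(\lambda_w-L_x)$.

**Theorem 1.** *Under (A1), for every $\lambda_w>0$,*

$$R\le f(x)+\frac{L_\theta^2}{2\lambda_w}\|\theta\|^2 .$$

*In particular, $R_{\mathbf X}\le f(x)+\frac\gamma2\|\theta\|^2$ when $\lambda_w>L_x$.*

**Theorem 2.** *Assume (A1), (A2) and $\lambda_w>L_x$. For any $z\ne0$, let*

$$\tilde x=x+\tau z,\qquad \tau=\frac{\langle\nabla f(x),z\rangle}{3L_x\|z\|^2},\qquad \alpha=\frac{\lambda_w}{\lambda_w-L_x}\,\frac{\langle\nabla f(x),z\rangle^2}{6L_x\|z\|^2}.$$

*Then*

$$R_{\mathbf X}\le R\le f(\tilde x)+\frac\gamma2\|\theta\|^2-\alpha .$$

The constants $\gamma$, $\tau$ and $\alpha$ are those of [9]. The step $\tau$ may have either sign, and $\tilde x$ need not lie in $\mathbf X$.

The proof in [9] applies (A1) only at $\tilde x$, whereas we exploit its validity along whole segments. Our proofs remain correct if $\mathbb R^d$ is replaced by any convex set containing $\mathbf X$ and $\tilde x$. They never expand a squared norm, so they also hold for any norm on the inputs, with gradients measured in the dual norm.

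The argument has two further consequences.

**Proposition 1.** *In the setting of Theorem 2:*

1. *The gain $\alpha$ can be replaced by $4\alpha/3$.*
2. *If $\lambda_w\ge\frac52L_x$, then $f(\tilde x)-\alpha\ge f(x)$.*

*Proof.* Let $u=\tau z$ and $\rho=\|u\|$. By (A2) and Eqn. (1) in Appendix B,

$$f(\tilde x)-f(x)=\int_0^1\langle\nabla f(x+tu),u\rangle\,dt\ge\int_0^1(3-t)L_x\rho^2\,dt=\tfrac52L_x\rho^2 .$$

Using this in place of Eqn. (2) turns the final term $\frac32\lambda_wL_x\rho^2$ of Appendix B into $2\lambda_wL_x\rho^2$, which proves the first claim. For the second, $\lambda_w/(\lambda_w-L_x)\le\frac53$ and Eqn. (1) give $\alpha\le\frac52L_x\rho^2$. ∎

The second claim shows that the term $-\alpha$ does not by itself make Theorem 2 numerically tighter than Theorem 1. For large penalties, the increase in the loss offsets it.

### 3.3. Efficient Optimization

Let $a(\theta)\in\mathbb R^K$ collect the average augmented losses of $K$ concepts. Let $\Delta$ be the probability simplex, and fix $q_0\in\Delta$ and $\lambda>0$. The objective of [9] is

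$$\mathcal L(q,\theta)=\langle q,a(\theta)\rangle+\frac\gamma2\|\theta\|^2-\frac\lambda2\|q-q_0\|^2 .$$

Starting from $q_1\in\Delta$, the weights are updated by $q_{t+1}=\mathcal P_\Delta(q_t+\eta_tg_t)$, where $\mathcal P_\Delta$ is the Euclidean projection. Conditionally on $q_t$ and the current model $\theta_t$, the mini-batch gradient $g_t$ has mean $\nabla_q\mathcal L(q_t,\theta_t)$.

**Theorem 3.** *Suppose that $\|g_t\|\le\mu$ for all $t$, and that $s$ is a positive integer with $c=\frac\mu\lambda\sqrt{\frac{\log s}{2s}}>1$. Let $\eta_t=1/(c\lambda t)$ for $t\le s$ and $\eta_t=1/(\lambda t)$ for $t>s$. Then, for $T\ge s$,*

$$\max_{q\in\Delta}\frac1T\sum_{t=1}^TE[\mathcal L(q,\theta_t)-\mathcal L(q_t,\theta_t)]\le\frac1T\Big(\frac{\mu^2}{2\lambda}(\log T+1)-\beta\Big),$$

*where $\beta=\big(\mu\sqrt{\log s/(2\lambda)}-\sqrt{s\lambda}\big)^2$.*

The condition $T\ge s$ is implicit in [9], whose proof splits the sum at $s$.

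## 4. Effect of the Assumptions

We have made explicit three conditions that [9] uses only in its proofs. The following examples show that none of them can be omitted.

### 4.1. Gradient of the Zero Model

Let $\mathbf X=\mathbb R^2$ and $\ell(v,y;\theta)=1+\sin v_1$. Both Lipschitz conditions hold, but the gradient does not vanish at $\theta=0$. Take $\theta=0$, $x=0$ and $z=(0,1)$, so that $\tau=\alpha=0$. Theorems 1 and 2 would give $\sin v_1\le\lambda_wv_1^2/2$, which fails for small $v_1>0$.

### 4.2. One-sided Smoothness

Let $\mathbf X=\mathbb R$ and $\ell(v,y;\theta)=\min\{|\theta|,1\}\,h(v)$ with $h(v)=1/(1+v^2)$. Then (A1) holds with $L_\theta=1$. The one-sided quadratic bound of [9] holds with $L_x=\frac12$, because

$$\frac12-h''(v)=\frac{(v^2-1)^2(v^2+5)}{2(1+v^2)^3}\ge0 .$$

Take $\theta=z=1$, $x=\frac14$ and $\lambda_w=200$. Then $\gamma/2=1/399$ and $\alpha\ge\frac13(128/289)^2>\frac1{16}$. Theorem 2 fails, since

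$$f(\tilde x)+\frac\gamma2-\alpha<1+\frac1{399}-\frac1{16}<\frac{16}{17}=f(x)\le R_{\mathbf X}.$$

### 4.3. Number of Iterations

Take the zero loss, $q_1=q_0$, $\lambda=1$ and $s=1000$, and choose $\mu$ so that $c=10$. At $T=1$, the left side of Theorem 3 is $0$, while the right side is $1000\,(100/\log1000-81)<0$.

## 5. Conclusion

We have derived the augmentation bound of [9] from two scalar estimates of a single gap. The proof recovers the original constants, applies in any norm, and improves the gain with a one-line change. Since the factor $3$ in the step $\tau$ enters only through one identity, the same argument can be used to compare other augmentation steps. We leave that comparison for future work.

## A. Proof of Theorem 1

*Proof.* Let $G=L_\theta\|\theta\|$. By (A1), $\|\nabla f\|\le G$ everywhere. For any $v$, with $r=\|v-x\|$, the mean value theorem gives

$$f(v)-\frac{\lambda_w}2r^2\le f(x)+Gr-\frac{\lambda_w}2r^2\le f(x)+\frac{G^2}{2\lambda_w}.\qquad∎$$

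## B. Proof of Theorem 2

*Proof.* Let $G=L_\theta\|\theta\|$, $u=\tau z$ and $\rho=\|u\|$. The definitions of $\tau$ and $\alpha$ give

$$\langle\nabla f(x),u\rangle=3L_x\rho^2,\qquad(\lambda_w-L_x)\,\alpha=\tfrac32\lambda_wL_x\rho^2.\tag{1}$$

By the mean value theorem and (A2), for some $\xi$ between $x$ and $\tilde x$,

$$f(\tilde x)-f(x)=\langle\nabla f(\xi),u\rangle\ge\langle\nabla f(x),u\rangle-L_x\rho^2=2L_x\rho^2.\tag{2}$$

The gap $\delta=R-f(\tilde x)$ therefore satisfies

$$-\frac{\lambda_w}2\rho^2\;\le\;\delta\;\le\;\frac{G^2}{2\lambda_w}-2L_x\rho^2 .$$

The lower bound is the choice $v=\tilde x$ in the definition of $R$. The upper bound is Theorem 1 combined with Eqn. (2). Taking $\lambda_w$ times the upper bound minus $L_x$ times the lower bound, we get

$$(\lambda_w-L_x)\,\delta\le\frac{G^2}2-\frac32\lambda_wL_x\rho^2 .$$

Dividing by $\lambda_w-L_x$ gives $\delta\le\frac\gamma2\|\theta\|^2-\alpha$. ∎

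## C. Proof of Theorem 3

*Proof.* The definition of $c$ gives

$$\frac{\mu^2}{2\lambda}\log s=s\lambda c^2,\qquad\beta=s\lambda(c-1)^2.\tag{3}$$

Fix $q\in\Delta$. Let $r_t=E[\mathcal L(q,\theta_t)-\mathcal L(q_t,\theta_t)]$ and $d_t=\frac12E\|q_t-q\|^2\in[0,1]$. Put $w_t=1/\eta_t$ and $w_0=0$.

Since $\mathcal L$ is quadratic in $q$ and $g_t$ is unbiased, $E\langle g_t,q-q_t\rangle=r_t+\lambda d_t$. Euclidean projection onto a closed convex set (see [3] for background) does not increase the distance to any point of that set. Hence $d_{t+1}\le d_t-\eta_t(r_t+\lambda d_t)+\eta_t^2\mu^2/2$, that is,

$$r_t\le(w_{t-1}d_t-w_td_{t+1})+(w_t-w_{t-1}-\lambda)\,d_t+\frac{\mu^2}2\eta_t .$$

The first term telescopes to $-w_Td_{T+1}\le0$. The coefficient $w_t-w_{t-1}-\lambda$ equals $\lambda(c-1)$ for $t\le s$ and is non-positive afterwards. With $H_n=\sum_{t=1}^n1/t\in[\log n,\log n+1]$, Eqn. (3) yields

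$$\begin{aligned}\sum_{t=1}^Tr_t&\le s\lambda(c-1)+\frac{\mu^2}{2\lambda}\Big(H_T-\frac{c-1}{c}H_s\Big)\\&\le\frac{\mu^2}{2\lambda}(\log T+1)+s\lambda(c-1)-s\lambda c(c-1)\\&=\frac{\mu^2}{2\lambda}(\log T+1)-\beta .\end{aligned}$$

Dividing by $T$ and maximizing over $q$ completes the proof. ∎
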